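\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\Q{\mathbb{Q}}
\renewcommand\epsilon{\varepsilon}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\rej}{\operatorname{rej}}

\title{Stability of radial pair potentials and copositivity of integer Toeplitz matrices are undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pair potential is called stable if the energy per particle of finite configurations in $\R^d$ is bounded from below. For a continuous potential this means that the associated kernel is copositive, so instability always has a finite certificate. Finite integer matrices of encoding length $L$ that are not copositive have certificates of length $\mathcal O(L^{3/2})$. We show that for potentials there is no computable bound at all. In every dimension it is undecidable whether a radial potential, given by an integer polynomial cut off at one of its zeros, is stable. The same holds for copositivity of banded integer Toeplitz matrices. Degree, range and bandwidth can be fixed, and no algorithm that always terminates can even separate the unstable potentials from the superstable ones.
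\end{abstract}

\section{Introduction}

Let $M=(M_{ij})_{i,j\in\Z}$ be a real symmetric matrix and $Q(\ve x)=\ve x^TM\ve x$. All vectors will have finite support, and $\|\cdot\|$ is the Euclidean norm. We call $M$ \emph{copositive} if $Q(\ve x)\geq0$ for all $\ve x\geq\ve 0$, and \emph{uniformly copositive} if $M-\epsilon I$ is copositive for some $\epsilon>0$. A vector $\ve x\geq\ve0$ with $Q(\ve x)<0$ is a \emph{certificate}.

The same notion is a basic hypothesis of statistical mechanics. A continuous function $\varphi:[0,\infty)\to\R$ is a \emph{stable} potential in $\R^d$ if there is a constant $B$ with
\[
\sum_{1\leq i<j\leq \ell}\varphi(\|\ve p_i-\ve p_j\|)\geq-B\ell\quad\text{for all $\ell$ and all }\ve p_1,\dots,\ve p_\ell\in\R^d.
\]
This is the condition under which a gas of identical particles does not collapse \cite{FR,Ru}. The potential is \emph{superstable} if it is the sum of a stable one and a continuous non-negative function that is positive at $0$. By \cite[Section 3.2]{Ru}, stability is equivalent to
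\begin{equation}\label{cop}
\sum_{\ve p,\ve q\in X}\varphi(\|\ve p-\ve q\|)\,x_{\ve p}x_{\ve q}\geq0\quad\text{for all finite }X\subset\R^d\text{ and }\ve x\in\R_{\geq0}^X.
\end{equation}
Indeed, (\ref{cop}) gives $B=\varphi(0)/2$. If it fails, then it fails for integer weights, and placing $jx_{\ve p}$ particles at each $\ve p$ gives an energy of order $-j^2$. A pair $(X,\ve x)$ violating (\ref{cop}) is again called a certificate.

Translation invariance lets a few integers describe an infinite matrix, and certificates can then be long. The tridiagonal Toeplitz matrix with
\[
Q(\ve x)=h\sum_{i}(x_i-x_{i+1})^2-\sum_ix_i^2,\qquad h\in\N,
\]
is not copositive, but a certificate needs on the order of $\sqrt h$ non-zero entries. This is exponential in the encoding length. We ask how much worse it can get.

For finite integer matrices, Murty and Kabadi \cite{MK} proved that non-copositivity is NP-complete, and Vilkas \cite{Vi} bounded the length of a shortest certificate by $17L^{3/2}$. For continuous potentials, the classical sufficient condition for stability is a decomposition into a non-negative and a positive definite function \cite{FR,Ru}. It is not necessary, see \cite{LS,Ba}. Undecidability is known for the spectral gap of quantum spin systems \cite{CPW} and for the stability of piecewise linear dynamics \cite{BBKT,Ko}. In those models a lattice or a time axis, and a set of internal states, are given in advance. Here the particles are identical, move freely in space and feel only their mutual distances. To our knowledge no undecidability result was known in this setting.

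\section{Forcing arbitrarily complicated certificates}

Our main result says that a quadratic one-parameter family of potentials can reproduce any halting problem.

\begin{theorem}\label{thm}
Let $d\geq1$ and let $\mathcal A,\mathcal B\subset\N$ be disjoint recursively enumerable sets. There are $b\in\N$ and $P\in\Z[n,u]$, of degree at most $2$ in $n$ and with $P(n,b^2)=0$, such that the potentials and the banded integer Toeplitz matrices
\[
\varphi_n(r):=\begin{cases}P(n,r^2)&r\leq b,\\0&r>b,\end{cases}\qquad T_n:=\big(\varphi_n(|i-j|)\big)_{i,j\in\Z}
\]
satisfy, for all $n\in\N$,
\begin{align*}
\varphi_n\text{ is stable in }\R^d&\iff T_n\text{ is copositive}\iff n\notin\mathcal A,\\
\varphi_n\text{ is superstable in }\R^d&\iff T_n\text{ is uniformly copositive}\iff n\in\mathcal B.
\end{align*}
For suitable $\mathcal A$ and $\mathcal B$, no algorithm that terminates for all $n$ separates the unstable $\varphi_n$ from the superstable ones. Moreover, no computable function of the encoding length bounds the number of points in a smallest certificate, for $\varphi_n$ or for $T_n$.
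\end{theorem}

The proof takes four lemmas. The first writes a computation into a periodic band matrix, that is, a symmetric matrix with
\begin{equation}\label{per}
M_{i+m,j+m}=M_{ij}\ \text{ for all }i,j,\qquad M_{ij}=0\ \text{ for }|i-j|\geq2m.
\end{equation}
Simulating machines by piecewise linear maps is a familiar idea, see \cite{SS,BBKT}. The additional point is that a quadratic form can only penalize errors, so we must make sure that no erroneous run pays off. The other three lemmas make identical particles imitate such a matrix.

\begin{lemma}\label{machine}
There are $m\in\N$ and a symmetric matrix $M$ satisfying {\upshape(\ref{per})}, whose entries are integer polynomials in $n$ of degree at most $2$, such that $M$ is copositive iff $n\notin\mathcal A$ and uniformly copositive iff $n\in\mathcal B$.
\end{lemma}

\begin{proof}
We use counter machines with an accepting and a rejecting final state. In any other state $q$, the machine either increments a counter and moves to a state $q'$, or it tests a counter. In a test it moves to $q'$ if the counter is zero, and otherwise decrements it and moves to $q''$. These machines compute all partial recursive functions \cite{Mi}. So there is one which, started with $n$ in its first counter and $0$ in the others, accepts iff $n\in\mathcal A$ and rejects iff $n\in\mathcal B$.

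Take a coordinate $c_j$ for each counter, $u_q$ for each state, and $g_q,h_q$ for each test state. Define an integer matrix $A$ by letting the image of such a vector have the coordinates
\begin{align*}
\tilde c_j&=c_j+\sum_{q\text{ increments }j}u_q-\sum_{q\text{ tests }j}u_q,\\
\tilde g_q&=u_q-c_j,\qquad\tilde h_q=u_q\qquad(q\text{ tests }j),\\
\tilde u_r&=\sum_{\substack{q\text{ increments}\\q'=r}}u_q+\sum_{\substack{q\text{ tests}\\q'=r}}g_q+\sum_{\substack{q\text{ tests}\\q''=r}}(h_q-g_q).
\end{align*}
Encode a configuration by its counter values, $u_q=1$ for the current state and zeros elsewhere. The map $\ve z\mapsto(A\ve z)^+$, where $^+$ is the coordinatewise positive part, executes an increment in one step and a test in two. After a final state, all $u_q$ remain zero. The initial vector $\ve v$ is affine in $n$, and $\|\ve v\|\leq n+1$.

Fix an integer $\lambda\geq2\|A\|$ and put $G(\ve z):=\lambda^{-1}(A\ve z)^+$. This map is positively homogeneous and $\frac12$-Lipschitz. Let $\acc(\ve z)$ and $\rej(\ve z)$ be the coordinates of the final states. Then $\acc(G^t(\ve v))>0$ for some $t$ iff $n\in\mathcal A$, and likewise for $\rej$ and $\mathcal B$.

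For each $t\in\Z$ take two vectors $\ve x_t,\ve y_t$ and a scalar $\xi_t$ as variables, $m$ coordinates in all. With $\ve z_t:=\ve x_t+\xi_t\ve v$ and $\ve e$ the all-ones vector, define
\begin{align*}
E&:=\sum_t\Big(\|\ve x_t-\ve y_t-\lambda^{-1}A\ve z_{t-1}\|^2+2\,\ve x_t^T\ve y_t+2(n+1)\,\xi_t\,\ve e^T\ve x_t\Big),\\
Q&:=\lambda^2\Big(9E+\sum_t\rej(\ve z_t)^2-\sum_t\acc(\ve z_t)^2\Big).
\end{align*}
The matrix $M$ of $Q$ has the required shape.

\emph{The true run.} Set $\xi_0=1$, and $\ve x_t=\lambda^{-1}(A\ve z_{t-1})^+$, $\ve y_t=\lambda^{-1}(-A\ve z_{t-1})^+$ for $1\leq t\leq T$. Let all other variables vanish. Then $\ve z_t=G^t(\ve v)$ for $0\leq t\leq T$. Only $t=T+1$ contributes to $E$, so $E\leq4^{-T}\|\ve v\|^2$. Letting $T\to\infty$ shows that $M$ is not copositive if $n\in\mathcal A$, and not uniformly copositive if $n\notin\mathcal B$.

\emph{Arbitrary runs.} Now let the variables be any non-negative numbers. For $x,y\geq0$ and $a\in\R$,
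\[
(x-y-a)^2+2xy=(x-a)^2+y^2+2ay=x^2-2ax+(y+a)^2\geq(x-a^+)^2,
\]
by the second expression if $a\geq0$ and by the third if $a<0$. Therefore the errors
\[
\nu_t:=\|\ve x_t-G(\ve z_{t-1})\|+\min\{\|\ve x_t\|,\,\xi_t\|\ve v\|\}
\]
satisfy $\sum_t\nu_t^2\leq2E$. Depending on which term attains the minimum, each $t$ satisfies one of
\begin{align}
\|\ve z_t-\xi_t\ve v\|&\leq\nu_t\quad\text{and}\quad\|G(\ve z_{t-1})\|\leq\nu_t,\label{restart}\\
\|\ve z_t-G(\ve z_{t-1})\|&\leq\nu_t\quad\text{and}\quad\xi_t\|\ve v\|\leq\nu_t.\label{goon}
\end{align}
Let $\delta_t$ be the distance from $\ve z_t$ to the $G$-invariant set $\{cG^j(\ve v):c\geq0,\,j\geq0\}$. In both cases $\delta_t\leq\frac12\delta_{t-1}+\nu_t$, so $\sum_t\delta_t^2\leq4\sum_t\nu_t^2\leq8E$. If $n\notin\mathcal A$, then $\acc$ vanishes on that set. Hence $\acc(\ve z_t)\leq\delta_t$ and
\begin{equation}\label{low}
\lambda^{-2}Q\geq E+\sum_t\rej(\ve z_t)^2\geq0.
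\end{equation}

Finally let $n\in\mathcal B$, and fix $T$ with $\gamma:=\rej(G^T(\ve v))>0$. Note that $\gamma\leq\|\ve v\|$. Each of (\ref{restart}) and (\ref{goon}) implies, for all $j\geq0$,
\[
\gamma\xi_t\leq\rej(G^T(\ve z_t))+\nu_t\quad\text{and}\quad\rej(G^{j+1}(\ve z_{t-1}))\leq\rej(G^j(\ve z_t))+\nu_t.
\]
Chaining these gives $\gamma\xi_t\leq\rej(\ve z_{t+T})+\nu_t+\dots+\nu_{t+T}$. By (\ref{low}), $\sum_t\xi_t^2$ is thus at most a constant times $Q$. The same follows for $\sum_t\|\ve x_t\|^2$ from
\[
\|\ve x_t\|\leq\tfrac12\|\ve x_{t-1}\|+\tfrac12\xi_{t-1}\|\ve v\|+\nu_t,
\]
and then for $\sum_t\|\ve y_t\|^2$ from the first term of $E$. So $M$ is uniformly copositive.
\end{proof}

Identical particles all have the same self-energy, so we need a constant diagonal. We also want each single interaction to be weak. Both are achieved by splitting every variable into $K$ parts. Put
\[
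k:=(d^2+d)^{2d+2}+1,\qquad K:=8k,\qquad w:=2mK.
\]
Given $\ve x\geq\ve0$, call an index $i$ \emph{lonely} if fewer than $k$ indices $j$ with $0<|i-j|\leq w$ have $x_j>0$.

\begin{lemma}\label{split}
Let $M$ satisfy {\upshape(\ref{per})}, and let $H\geq1$ bound the absolute values of its entries. Write $I_u:=\{Ku,\dots,Ku+K-1\}$ and $\bar x_u:=\sum_{i\in I_u}x_i$, and let $M'$ be the matrix of
\[
Q'(\ve x):=(K-1)\,Q(\bar{\ve x})+\sum_u(KH-M_{uu})\Big(K\sum_{i\in I_u}x_i^2-\bar x_u^2\Big).
\]
With $\Delta:=K(K-1)H$ and $\theta:=2KH$, so that $\Delta\geq2k\theta$, the following hold.
\begin{enumerate}[(a)]
\item $M'$ has period $mK$ and constant diagonal $\Delta$. Off the diagonal $|M'_{ij}|\leq\theta$, and $M'_{ij}=0$ for $|i-j|>w$.
\item If $M'$ is copositive or uniformly copositive, then so is $M$.
\item If $M-\epsilon I$ is copositive, where $0\leq\epsilon\leq1$, then all $\ve x\geq\ve0$ satisfy
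\begin{equation}\label{slack}
Q'(\ve x)\geq\epsilon\|\ve x\|^2+k\theta\sum_{i\text{ lonely}}x_i^2.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The diagonal entries are $(K-1)M_{uu}+(KH-M_{uu})(K-1)=\Delta$. The other entries are $K(M_{uu}-H)$ within the block $I_u$ and $(K-1)M_{uv}$ between $I_u$ and $I_v$. This gives (a). For (b), take $\ve x$ constant on blocks, so that $Q'(\ve x)=(K-1)Q(\bar{\ve x})$ and $\|\bar{\ve x}\|^2=K\|\ve x\|^2$.

In (c), every bracket $K\sum_{I_u}x_i^2-\bar x_u^2$ is non-negative and has a coefficient of at least $(K-1)H\geq\epsilon$. Together with $Q(\bar{\ve x})\geq\epsilon\|\bar{\ve x}\|^2$, this gives $Q'(\ve x)\geq\epsilon K\|\ve x\|^2$. A block containing a lonely index has at most $k$ non-zero entries, so its bracket is at least $(K-k)\sum_{I_u}x_i^2$. Since $(K-1)(K-k)H\geq2k\theta$, we also have $Q'(\ve x)\geq2k\theta\sum_{i\text{ lonely}}x_i^2$. The average of the two estimates implies (\ref{slack}).
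\end{proof}

Next, the particles have to learn from their distances which index they represent. Let $R\geq1$ and $N>2R$ be integers. A \emph{ruler} is a real sequence $(\alpha_i)_{i\in\Z}$ with
\[
\alpha_{i+N}=\alpha_i+N\quad\text{and}\quad|\alpha_i-i|<\tfrac1{10}.
\]
A \emph{label} is a set $\{s,t\}$ of two distinct residues modulo $N$ whose cyclic distance $|s-t|_N$ is at most $R$. Its \emph{length} is $r_{st}:=|\alpha_i-\alpha_j|$, where $i,j$ are representatives with $|i-j|\leq R$. For a tolerance $\eta\leq\frac1{10}$, its \emph{window} is $[r_{st}-\eta,r_{st}+\eta]$. Every number in this window is within $\frac3{10}$ of $|s-t|_N$.

Two points of $\R^d$ \emph{have the label} $\{s,t\}$ if their distance lies in its window. A \emph{marking} of a set $X\subset\R^d$ is a map $\sigma:X\to\Z/N\Z$ such that any two distinct points $\ve p,\ve q\in X$ have the label $\{\sigma(\ve p),\sigma(\ve q)\}$.

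It is known that generic point sets can be recovered from their unlabelled distances \cite{BK,GTT}. We need a statement in which distances may also be omitted or repeated at will. It is essential that the threshold $k$ depends on $d$ alone, because $R$ and $N$ will be chosen in terms of $k$.

\begin{lemma}\label{rigid}
There are a rational ruler and a tolerance $\eta>0$ such that the windows are disjoint and the following holds. If $X\subset\R^d$ is a finite set of at least $k$ points, any two of which have a label, then $X$ has exactly one marking.
\end{lemma}

\begin{proof}
Once the windows are disjoint, uniqueness is clear: for three distinct points $\ve p,\ve q,\ve q'$, the residue $\sigma(\ve p)$ is the only one common to the labels of $\ve p,\ve q$ and of $\ve p,\ve q'$.

For existence, first let $\alpha_0,\dots,\alpha_{N-1}$ be algebraically independent over $\Q$ and let $\eta=0$. Up to an integer, $r_{st}$ equals $\pm(\alpha_s-\alpha_t)$. In particular, different labels have different lengths.

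\emph{The set $X$ lies on a line.} Identify its affine hull with $\R^e$ and choose affinely independent points $\ve q_0,\dots,\ve q_e\in X$. Their labels involve a set $V$ of at most $d^2+d$ residues. A point of $\R^e$ is determined by its distances to the $\ve q_i$. So for at most $(d^2+d)^{2(d+1)}<k$ points is each of these distances either zero or the length of a label inside $V$. Hence there is a point $\ve p\in X$, different from all $\ve q_i$, whose label with some $\ve q_i$ contains a residue $u\notin V$.

Let $\mathbb F$ be the field of real numbers algebraic over $\Q(\alpha_s:s\neq u)$. It contains the distances between the $\ve q_i$ and the square roots of its positive elements. After a rigid motion we may therefore assume $\ve q_0=\ve0$ and $\ve q_i\in\mathbb F^e$. We have $\|\ve p-\ve q_i\|=l_i(\alpha_u)$ for polynomials $l_i\in\mathbb F[Z]$ of degree at most one, not all constant. The linear equations
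\[
2\,\ve q_i^T\ve p=\|\ve q_i\|^2+l_0(\alpha_u)^2-l_i(\alpha_u)^2,\qquad1\leq i\leq e,
\]
show that $\ve p=\ve f(\alpha_u)$ for some $\ve f\in\mathbb F[Z]^e$. As $\alpha_u$ is transcendental over $\mathbb F$, we obtain the polynomial identities
\[
\|\ve f(Z)-\ve q_i\|^2=l_i(Z)^2,\qquad0\leq i\leq e.
\]
Leading terms cannot cancel in a sum of real squares. So $\ve f$ has degree exactly one, and then so does every $l_i$. Evaluating at the root of $l_i$ shows that $\ve q_i$ lies on the line $\ve f(\R)$. Thus $e=1$.

\emph{The set $X$ has a marking.} Regard $X$ as a subset of $\R$ and fix $p_0\in X$. For $p\neq p_0$ write
\[
p-p_0\equiv\alpha_{t(p)}-\alpha_{s(p)}\pmod\Z,\qquad s(p)\neq t(p).
\]
The difference of two such expressions must again be of this form. Since $1,\alpha_0,\dots,\alpha_{N-1}$ are linearly independent over $\Q$, any two of the pairs $(s(p),t(p))$ agree in a coordinate. It follows that all of them agree in the same coordinate. After reflecting the line if necessary, $s(p)$ is constant. Let $\sigma(p_0)$ be this constant and $\sigma(p):=t(p)$ otherwise. Then $p-q\equiv\alpha_{\sigma(p)}-\alpha_{\sigma(q)}$ for all $p,q\in X$, and linear independence shows that $\sigma$ is a marking.

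\emph{Positive tolerance.} Keep the ruler, and suppose there were counterexamples for a sequence of tolerances tending to $0$. All their distances lie in $[\frac12,R+1]$, so their cardinalities are bounded. After numbering the points, translating and passing to a subsequence, the sets have the same size and the same labels, and they converge. The limit has these labels with tolerance $0$, so it has a marking. This is also a marking of the counterexamples, a contradiction.

Hence some tolerance $\eta_0>0$ works. Move the $\alpha_i$ by at most $\eta_0/4$ to obtain a rational ruler, and put $\eta:=\eta_0/2$. Each new window lies in the corresponding old one, so the assertion persists.
\end{proof}

From now on let $\rho:=w+\frac12$ and $R:=6\rho$, let $N>2R$ be a multiple of $mK$, and fix a ruler and a tolerance as in Lemma \ref{rigid}. These data depend only on $d$ and $m$. For a label $\{s,t\}$ write $M'_{st}:=M'_{ij}$, with representatives $i,j$ as above.

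\begin{lemma}\label{transfer}
Let $M,M'$ be as in Lemma \ref{split}. Let $\psi$ be a continuous function with $\psi(0)=\Delta$ and
\begin{equation}\label{env}
\psi(r)\geq\begin{cases}M'_{st}&\text{in the window of }\{s,t\},\\\Delta&\text{for all other }r\leq R,\\0&\text{for all other }r>R.\end{cases}
\end{equation}
If $M-\epsilon I$ is copositive, where $0\leq\epsilon\leq1$, then $\psi_\epsilon(r):=\psi(r)-\epsilon(1-2r)^+$ is stable in $\R^d$.
\end{lemma}

\begin{proof}
Suppose not, and take a certificate $(X,\ve x)$ for $\psi_\epsilon$ with as few points as possible. Let $U<0$ be the value of the sum in (\ref{cop}).

We begin with the shifting argument of Motzkin and Straus \cite{MS}. If two points satisfy $\psi_\epsilon(\|\ve p-\ve q\|)\geq\psi_\epsilon(0)$, then the sum is a concave function of the weight moved from $\ve p$ to $\ve q$. One of the two points can then be emptied without increasing it, which contradicts minimality. By (\ref{env}), any two points of $X$ at distance at most $R$ therefore have a label.

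Call two distinct points \emph{neighbours} if their distance is at most $\rho$. Equivalently, they have a label $\{s,t\}$ with $|s-t|_N\leq w$. In that case their interaction $\psi_\epsilon$ is at least $M'_{st}\geq-\theta$. All other interactions are non-negative. Call a point \emph{crowded} if it has at least $k$ neighbours, and let $Y$ consist of the crowded points and their neighbours.

\emph{Marking $Y$.} For $\ve p\in Y$, let $X_{\ve p}$ be the set of points of $X$ within distance $2\rho$ of $\ve p$. It has at least $k$ elements and diameter at most $R$, so it has a unique marking. Let $\sigma(\ve p)$ be the value of this marking at $\ve p$. If $\ve p,\ve q\in Y$ are within distance $2\rho$, then $X_{\ve p}\cup X_{\ve q}$ has diameter at most $6\rho=R$. Its marking restricts to those of $X_{\ve p}$ and $X_{\ve q}$. Consequently,
\begin{equation}\label{local}
\text{distinct $\ve p,\ve q\in Y$ within distance $2\rho$ have the label }\{\sigma(\ve p),\sigma(\ve q)\}.
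\end{equation}

\emph{Removing the other points.} If two neighbours are not both in $Y$, then neither is crowded. For such pairs we use $2x_{\ve p}x_{\ve q}\leq x_{\ve p}^2+x_{\ve q}^2$, which costs each point that is not crowded at most $k\theta x_{\ve p}^2$. Points outside $Y$ can pay this from their diagonal term, since $\Delta-\epsilon\geq k\theta$. Hence $U\geq W$, where
\[
W:=(\Delta-\epsilon)\sum_{\ve p\in Y}x_{\ve p}^2
+\sum_{\substack{\ve p,\ve q\in Y\\\text{neighbours}}}M'_{\sigma(\ve p)\sigma(\ve q)}\,x_{\ve p}x_{\ve q}
-k\theta\sum_{\substack{\ve p\in Y\\\text{not crowded}}}x_{\ve p}^2
\]
and the middle sum is over ordered pairs. It remains to show $W\geq0$.

\emph{Unrolling $Y$.} Because of the tolerance, $Y$ may bend and form closed loops. Consider the graph whose vertices are the pairs $(\ve p,i)\in Y\times\Z$ with $i\equiv\sigma(\ve p)\pmod N$. Join $(\ve p,i)$ and $(\ve q,j)$ if $\ve p,\ve q$ are neighbours and $|i-j|\leq w$. By (\ref{local}), adjacent vertices have $i\neq j$, and each neighbour of $\ve p$ in $Y$ gives exactly one edge at $(\ve p,i)$.

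Suppose that distinct vertices $(\ve p,i)$ and $(\ve q,j)$ are adjacent to a common vertex and that $|i-j|\leq w$. Then $\ve p\neq\ve q$ because $N>w$, and $\|\ve p-\ve q\|\leq2\rho$. By (\ref{local}) the two vertices are adjacent. So any two successive steps of a shortest path change the index by more than $w$ in total. Each step has size at most $w$, so all steps have the same sign. Thus two distinct vertices of one component are adjacent if and only if their indices differ by at most $w$. In particular, the index is injective on each component.

Now keep only the vertices with $0\leq i<TN$, where $T\in\N$. Each component of the full graph defines a vector, with entry $x_{\ve p}$ at position $i$ for each of its remaining vertices $(\ve p,i)$. If $\ve p$ is not crowded, then $i$ is lonely. Apply (\ref{slack}) to these vectors and add the results. Every point of $Y$ occurs $T$ times, and every pair of neighbours in $Y$ occurs $T$ or $T-1$ times. We obtain $TW+\mathcal O(1)\geq0$. Letting $T\to\infty$ gives $W\geq0$, contrary to $U<0$.
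\end{proof}

All that is left is to fit a polynomial to (\ref{env}).

\begin{proof}[Proof of Theorem \ref{thm}]
Take $M$ from Lemma \ref{machine}. Form $M'$ with $H:=h(n+1)^2$, where $h\in\N$ bounds the absolute values of the coefficients of the entries of $M$. The entries of $M'$, including $\Delta$, are integer polynomials in $n$ of degree at most $2$.

Consider the rational nodes $0$, $r_{st}$ and $r_*:=R+\frac12$, with the prescribed values $\Delta$, $M'_{st}$ and $0$. The closed $\eta$-neighbourhoods of the nodes are disjoint. Let $P_0$ be the Hermite interpolation polynomial which takes these values, with derivative zero, at the squares of the nodes. Put
\[
\Omega(u):=\prod_{\text{nodes }a}(u-a^2)^2,\qquad
\psi(r):=\begin{cases}P_0(r^2)+C\Delta\,\Omega(r^2)&r\leq r_*,\\0&r>r_*.\end{cases}
\]
The prescribed values are at most $\Delta$ in modulus, so the coefficients of $P_0/\Delta$ are bounded independently of $n$. In the $\eta$-neighbourhood of a node $a$, the difference $|P_0(r^2)-P_0(a^2)|$ is therefore at most a constant times $\Delta(r^2-a^2)^2$, while $\Omega(r^2)$ is at least a positive constant times $(r^2-a^2)^2$. On the rest of $[0,r_*]$, the function $\Omega(r^2)$ is bounded away from zero. So a single integer $C$ makes (\ref{env}) true for all $n$.

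Let $D$ be a common denominator of $r_*$ and the $\alpha_i$. Put $b:=Dr_*$ and $\varphi_n(r):=c\,\psi(r/D)$. The coefficients of the polynomial defining $\psi$ are fixed rational linear combinations of entries of $M'$. Hence $\varphi_n$ has the asserted form for a suitable $c\in\N$ independent of $n$. Furthermore,
\[
\varphi_n(|D\alpha_i-D\alpha_j|)=cM'_{ij}\quad\text{for all }i,j\in\Z.
\]
For $|i-j|\leq R$ this is the interpolation condition, and for $|i-j|>R$ both sides vanish. So $cM'$ is a principal submatrix of $T_n$.

If $n\notin\mathcal A$, then $\varphi_n$ is stable by Lemma \ref{transfer} with $\epsilon=0$. If $\varphi_n$ is stable, then (\ref{cop}) for integer points on a line shows that $T_n$ is copositive. If $T_n$ is copositive, then so are $M'$ and $M$, and hence $n\notin\mathcal A$.

If $n\in\mathcal B$, then Lemma \ref{transfer} applies with some $\epsilon>0$, so $\varphi_n$ is superstable. If $\varphi_n-\chi$ is stable for a continuous $\chi\geq0$ with $\chi(0)>0$, then (\ref{cop}) shows that $T_n-\chi(0)I$ is copositive. If $T_n$ is uniformly copositive, then so are $M'$ and $M$, and hence $n\in\mathcal B$.

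For the last two claims, choose $\mathcal A$ and $\mathcal B$ recursively inseparable. For instance, take the sets of those $n$ for which the $n$th program on input $n$ returns $0$ and $1$, respectively. The first claim is then immediate. For given $n$ and $\ell$, the existence of a certificate for $\varphi_n$ with at most $\ell$ points is a first-order sentence over the reals, so it is decidable by Tarski's theorem. A computable bound on $\ell$ would thus make $\mathcal A$ decidable. Since every certificate for $T_n$ is one for $\varphi_n$, there is no such bound for $T_n$ either.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}[(a)]
\item The bound in \cite{Vi} rests on a gap lemma: a negative minimum cannot be too close to zero. This is the step that has no analogue here. Let a Toeplitz matrix have bandwidth $b$ and absolute row sum $S$, and let $Q(\ve x)\leq-\gamma\|\ve x\|^2<0$ for some $\ve x\geq\ve0$. Cut $\Z$ into intervals of length $\ell$ at a random offset. The values of $Q$ on the pieces of $\ve x$ have expected sum at most $(bS/\ell-\gamma)\|\ve x\|^2$. So for $\ell>bS/\gamma$ some piece is a certificate with at most $\ell$ points. By the theorem, no positive computable function of the encoding length is a lower bound for the best such $\gamma$.

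\item Instability is recursively enumerable, by a search through all rational certificates. Stability of these potentials is therefore $\Pi^0_1$-complete. If ZFC is consistent and $\mathcal A$ is not recursive, then some $\varphi_n$ is stable without this being provable in ZFC. Otherwise a search through proofs would enumerate the complement of $\mathcal A$. Taking for $\mathcal A$ the even numbers shows that the cone of copositive Toeplitz matrices of some fixed bandwidth is not semialgebraic.

\item The theorem carries over to quantum gases with Hamiltonian $-\sum_i\nabla_i^2+\sum_{i<j}\varphi_n(\|\ve p_i-\ve p_j\|)$. If $\varphi_n$ is stable, the ground state energy per particle is bounded below. Otherwise, take a certificate with integer weights and confine $jx_{\ve p}$ particles to a small fixed ball around each $\ve p$. The potential energy is of order $-j^2$. The kinetic energy can be kept at $\mathcal O(j)$ for bosons and $\mathcal O(j^{1+2/d})$ for fermions. So boundedness of the energy per particle is undecidable for bosons in every dimension, and for fermions if $d\geq3$.

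\item The construction applies to any integer matrix satisfying (\ref{per}). Let $M$ be block diagonal with copies of the $5\times5$ Horn matrix, which is copositive but not the sum of a non-negative and a positive semi-definite matrix \cite{HN}. In every dimension we obtain a stable radial potential that is not the sum of a non-negative and a positive definite function. Indeed, such a decomposition would pass to $M'$ and then, through vectors constant on blocks, to $M$. Compare the low-dimensional examples in \cite{Ba}.

\item The family must depend on $d$. If $\varphi(r)<0$ for some $r>0$, then a regular simplex of side $r$ is a certificate in all large dimensions. The degree of $P$ is very large, and our potentials change sign many times. We do not know whether stability is decidable for potentials with a single change of sign.
\end{enumerate}
\end{remark}

\end{document}
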